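# Clustering by Any Local Minimum of a Centered and Rescaled Left-Stochastic Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-stochastic decomposition (LSD) clusters samples by fitting a similarity matrix with the Gram matrix of their cluster probabilities. We show that, with its original scaling, this objective can have spurious local minima on noiseless data. We then bound the error of every local minimum when the input is centered and rescaled. The bound compares an arbitrary symmetric input with a block matrix that is sufficiently positive within clusters and at least as negative between them, and its constants depend only on the range of the block values. It needs no random model, balance condition or spare labels, and its dependence on the number of labels is optimal. With k labels, k clusters, and noise of spectral norm at most a small constant times $n_{\min}/\sqrt k$, where $n_{\min}$ is the smallest cluster size, the local minimum is unique up to relabeling. This noise level is optimal up to a constant.

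## 1. Introduction

Arora et al. (2011) proposed clustering by a factorization $K\approx P^TP$ in which each column of $P$ is a probability vector. Their error bound concerns a global minimizer, and their uniqueness theorem for the clustering covers two and three clusters. They noted the lack of a polynomial-time method that provably finds a correct solution. In this paper we show that centering and rescaling the input gives guarantees for every second-order critical point, for any number of clusters. Local search from an arbitrary start then suffices.

Section 1.1 reviews earlier work, and Section 1.2 sets up the problem. The main theorems are in Section 2, an algorithm is in Section 3, and consequences for graphs are in Section 4.

### 1.1. Related Work in Nonconvex Clustering

An objective of the LSD form was also used for fuzzy communities by Nepusz et al. (2008). Zhao and Gordon (2017) gave a Frank–Wolfe method that converges to stationary points of the LSD objective. That does not determine whether those points are good clusterings.

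Unconstrained low-rank factorizations often have no spurious local minima (Ge et al., 2017), but nonnegativity changes this. Zhang (2025) showed that symmetric nonnegative factorization has them on perfectly separated clusters, with any number of columns. They also occur for k-means on well-separated mixtures (Qian et al., 2020). For the nonnegative low-rank formulation of k-means, Zhuang et al. (2024) proved local convergence, and Xu et al. (2025) obtained global guarantees by assuming that second-order critical points are nearly optimal.

The closest published guarantees are for Burer–Monteiro factorizations with two communities (Bandeira et al., 2016; McRae et al., 2024). The latter paper approaches the exact recovery threshold by increasing the rank, and it proves global optimality in the regime where the true partition is the optimum. Our results allow any number $k$ of clusters, need only $k$ rows, and give global optimality even when the optimum misclassifies samples.

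We borrow two devices from that literature: centering the matrix, and summing the second-order condition over a family of directions. Our main new step is a count of the fraction of each label that each cluster occupies.

### 1.2. Centered LSD Clustering

Let $K\in\mathbb R^{n\times n}$ be symmetric. With $r$ labels, the LSD problem is

$$\min\; F(P)=\tfrac14\|P^TP-K\|_F^2\quad\text{over }P\in\mathbb R^{r\times n},\ P\ge0,\ P^T1_r=1_n. \tag{1}$$

Any scaling is absorbed into $K$, which may be indefinite. Write $p_i$ for the columns of $P$, and $X=P^TP$. The gradient and the Hessian form are

$$g=P(X-K),\qquad Q(U)=\tfrac12\|P^TU+U^TP\|_F^2+\langle X-K,U^TU\rangle .$$

**Critical point:** A feasible $P$ is *$\eta$-critical* if

- (C1) $g_{ai}\le g_{bi}+\eta$ for all $b$, whenever $P_{ai}>0$;
- (C2) $Q(U)\ge-\eta$ whenever $P+U$ and $P-U$ are both feasible.

It is *critical* if this holds with $\eta=0$. Every local minimizer is critical.

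Let $I_1,\dots,I_k$ be a partition of the samples, with sizes $n_s\ge n_{\min}\ge1$. Let $Z\in\{0,1\}^{k\times n}$ be its indicator matrix and $Y=Z^TZ$ its ideal kernel. Fix $\kappa\ge1$ and $c\ge400\kappa$.

**Template:** A template for the partition is a matrix $K^*=Z^THZ$, where $H$ is symmetric and

$$c\le|H_{st}|\le\kappa c\ \text{ for all }s,t,\qquad H_{ss}>0,\qquad H_{st}\le-H_{ss}\ \text{ for }t\ne s. \tag{2}$$

The basic example is $c(2Y-J)$, where $J$ is the all-ones matrix. More generally, take a block-constant similarity whose common within-cluster value exceeds all between-cluster values. Subtracting the midpoint of that value and the largest between-cluster value, and then scaling up, gives a template.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Noise is measured by the $r$ largest singular values:

$$\|E\|_{(r)}=\Big(\sum_{j\le r}\sigma_j(E)^2\Big)^{1/2}\le\min\{\|E\|_F,\ \sqrt r\,\|E\|\}.$$

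The constants $C$ and $\gamma$ below are positive and depend only on $c$ and $\kappa$.

## 2. Theoretical Results

Proofs are given in the supplemental material. We first show that some change to the original formulation is needed. On an ideal kernel, the scaling factor of Arora et al. equals one, so their method solves (1) with $K=Y$.

**Proposition 1 (Spurious Minima at the Original Scale).** *For every integer $R\ge1$ there is a partition into $k=5R+1$ clusters such that (1), with $K=Y$ and $r=6R$, has a strict local minimizer that is not global. In particular, this happens for $r=k=6$.*

Our main result applies to every symmetric input.

**Theorem 1 (Error Bound for Every Critical Point).** *Let $P$ be $\eta$-critical for (1). Take any partition into $k\le r$ clusters and any template $K^*$ for it, and set*

$$\delta^2=\|K-K^*\|_{(r)}^2+nr\eta. \tag{3}$$

*(a) We have*

$$\|P^TP-Y\|_F^2\le\sum_{i,j}\big|(P^TP)_{ij}-Y_{ij}\big|\le Cr\delta^2 .$$

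*(b) The clusters with $n_s>C\sqrt r\,\delta$ receive distinct labels $a(s)$. In each of them, $p_i=e_{a(s)}$ for all but at most $\delta^2/n_s$ samples.*

If labels are drawn independently from the columns of $P$, the sum in (a) bounds the expected number of pairs that are wrongly joined or separated. Part (b) needs only an upper bound on $k$. As in the convex method of Ailon et al. (2013), small clusters do not prevent the recovery of large ones.

When $r=k$, we can say more. Call $i\in I_s$ *doubtful* if

$$\sum_{j\in I_s}K_{ij}-\sum_{j\in I_t}K_{ij}<2n_s\quad\text{for some }t\ne s,$$

and let $\mathcal D$ be the set of doubtful samples. Without noise, the left side is at least $c(n_s+n_t)$. A doubtful sample has thus lost almost all of its margin, even when all the true labels are known.

**Theorem 2 (Uniqueness of the Local Minimum).** *In the setting of Theorem 1, suppose that $r=k\ge2$ and $\delta\le\gamma n_{\min}$.*

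*(a) Up to a permutation of rows, (1) has exactly one critical point $P^*$, which is therefore the global minimizer. After permuting rows, $\|P-P^*\|_F^2\le2n\eta/n_{\min}$.*

*(b) After permuting rows, $P$ and $Z$ differ in at most $\min\{\delta^2/n_{\min},\,2|\mathcal D|\}$ columns.*

For $\eta=0$, the hypothesis holds whenever $\|K-K^*\|\le\gamma n_{\min}/\sqrt k$. The noise may be adversarial, and the cluster sizes may be arbitrarily unequal.

**Theorem 3 (Tightness).** *For every $k\ge200(c+1)$ there are $k$ clusters of a common size $w$ and a matrix $K=c(2Y-J)+E$ with $\|E\|\le16\sqrt c\,w/\sqrt k$, such that (1) with $r=k$ has a strict local minimizer $P$ that is not global. The columns of $P$ have the same distribution in every cluster, and $\|P^TP-Y\|_F^2\ge(k-1)w^2$.*

Here $\|E\|_{(k)}\le16\sqrt c\,w$. So the factor $r$ in Theorem 1(a) and the noise level in Theorem 2 are both optimal up to constants.

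## 3. Computing a Critical Point

We use the standard parametrization of the simplex by the sphere (Li et al., 2023). Let $\circ$ be the entrywise product, and choose $0<\zeta\le1/(4r)$.

**Step 1:** Center and rescale the similarities to obtain $K$.

**Step 2:** Run a Riemannian trust-region method, from any start, on $\Phi(V)=F(V\circ V)$ over matrices with unit columns. Stop when $\|\operatorname{grad}\Phi\|_F\le\zeta$ and $\operatorname{Hess}\Phi\succeq-\zeta I$.

**Step 3:** Set the entries of $V\circ V$ below $\zeta$ to zero, renormalize the columns, and output the result.

**Proposition 2 (Approximate Criticality).** *The output is $\eta$-critical with $\eta\le\operatorname{poly}(n,r,\|K\|)\sqrt\zeta$.*

For a smooth cost on a compact manifold, Step 2 stops after $O(\zeta^{-3})$ iterations (Boumal et al., 2019). The constant is polynomial in the range of the cost and in Lipschitz bounds for the first two derivatives of its pullbacks. Here these are polynomial in $n$, $r$ and $\|K\|$.

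An $\eta$-critical point can therefore be found in time $\operatorname{poly}(n,r,\|K\|,1/\eta)$. Under the hypotheses of Theorem 2, this solves (1) globally, in time polynomial in the same parameters and the inverse accuracy.

## 4. Results for Graphs

### 4.1. Arbitrary Graphs

In correlation clustering (Bansal et al., 2004), a disagreement is an edge between clusters or a non-edge within a cluster. Let $\mathrm{OPT}_r$ be the least number of disagreements with at most $r$ clusters.

**Corollary 1 (Worst-Case Guarantee).** *Let $A$ be the adjacency matrix of any graph, with ones on the diagonal, and let $K=400(2A-J)$. Drawing labels independently from the columns of any critical point of (1) gives at most $Cr\cdot\mathrm{OPT}_r$ disagreements in expectation, for an absolute constant $C$.*

Specialized algorithms achieve better ratios (Giotis & Guruswami, 2006). The point here is that every local minimum has a ratio independent of $n$.

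This fails for local search that moves one vertex at a time. Take two cliques of even size $w$, halve each, and delete a perfect matching between the halves of each. Giving each of two labels one half of each clique is a strict local optimum with $\Theta(w^2)$ disagreements, while $\mathrm{OPT}_2\le w$.

### 4.2. Stochastic Block Models

Take $k\ge2$ communities of size $n/k$. Edges appear independently, with probability $p$ within communities and $q<p$ between them. Let $A$ be the adjacency matrix, and set

$$\mathcal I=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big),\qquad K=\frac{2c}{p-q}\Big(A-\frac{p+q}2J\Big).$$

**Corollary 2 (Error Exponent).** *Fix $B>1$ and $\theta\in(0,1)$, and let $c=\max\{400,8B/\theta\}$. Suppose that $(\log n)/n\le p\le\min\{1/2,Bq\}$ and $n(p-q)^2/(pk^3)\to\infty$. With probability tending to one, (1) with $r=k$ has a unique critical point up to relabeling, and this point misclassifies at most $n\exp(-(1-\theta)n\mathcal I/k)$ vertices.*

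The exponent $n\mathcal I/k$ is the minimax exponent for nearly equal communities (Zhang & Zhou, 2016). Gao et al. (2017) attain it by refining a spectral initialization, and our comparison with a test that knows the other labels follows their idea.

For fixed $k$, $p=\alpha\log n/n$ and $q=\beta\log n/n$ with $\alpha>\beta>0$, a small enough $\theta$ gives exact recovery whenever $(\sqrt\alpha-\sqrt\beta)^2>k$. This is the information-theoretic threshold (Abbe & Sandon, 2015).

## 5. Discussion

Centering and rescaling play different roles. Centering makes different clusters repel each other when they share a label. Rescaling creates negative curvature when a cluster is divided among lightly used labels. The quartic term makes samples from one cluster choose similar columns, which local search over hard assignments does not enforce.

The results have limits. A suitable centering level must be supplied, and we have not optimized the constant 400. At this scale most columns of a solution in Theorem 2 are hard assignments, so the theorems recover partitions and not mixed memberships. Finally, Theorem 3 uses adversarial noise, so it does not show that the factor $k^3$ in Corollary 2 is necessary.

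## Supplemental Material

### A. The Structure of Critical Points

Assume the setting of Theorem 1. We let $\delta$ be any positive upper bound for the quantity defined in (3). The case $\delta=0$ follows by letting this bound decrease to zero. The value of $C$ may change from line to line.

Let $E=K-K^*$, and let $X_i$, $K_i^*$, $E_i$ denote columns. Let $\varphi_a\in\mathbb R^n$ be row $a$ of $P$, and define

$$S=PP^T,\qquad m_a=\sum_iP_{ai},\qquad L=\min_am_a,$$

$$N_s=\sum_{i\in I_s}p_i,\qquad \bar p_s=N_s/n_s,\qquad V_s=\sum_{i\in I_s}(p_i-\bar p_s)(p_i-\bar p_s)^T .$$

Thus $N_{sa}$ is the mass that cluster $s$ puts on label $a$. Since $p_ip_i^T\preceq\operatorname{diag}(p_i)$, we have $S\preceq\operatorname{diag}(m)$.

Let $\Pi$ be the orthogonal projector onto the row space of $P$, and put $\nu_i^2=|\Pi E_i|^2+r\eta$. As $\Pi$ has rank at most $r$, we have $\sum_i\nu_i^2\le\delta^2$.

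Splitting off the $r$ largest singular values gives $E=E'+E''$ with $\|E'\|_F\le\delta$ and $\|E''\|\le\varepsilon:=\delta/\sqrt r$. Writing $E'_{ss}$ for the $I_s\times I_s$ block, define

$$\delta_s^2=\sum_{i\in I_s}\nu_i^2+\|V_s\|_F^2+\varepsilon\operatorname{tr}V_s+\|E'_{ss}\|_F^2+\varepsilon^2 .$$

**Lemma 1.** *We have $\langle S,V_s\rangle\le2\delta_s^2$ and $\sum_s\delta_s^2\le9\delta^2$.*

*Proof.* By (C1), $\langle g_i,p_i-\bar p_s\rangle\le\eta$. Put $d_i=P^T(p_i-\bar p_s)$ and sum over $i\in I_s$. The $d_i$ sum to zero and $K_i^*$ is the same for all $i\in I_s$, so

$$\sum|d_i|^2\le\sum\langle\Pi E_i,d_i\rangle+n_s\eta .$$

Using $\langle x,y\rangle\le(|x|^2+|y|^2)/2$ gives $\langle S,V_s\rangle=\sum|d_i|^2\le2\sum_{i\in I_s}\nu_i^2$.

Let $V=\sum_sV_s$. Each $V_s$ is positive semidefinite and $V\preceq S$, so

$$\sum_s\|V_s\|_F^2\le\|V\|_F^2\le\langle S,V\rangle\le2\delta^2 .$$

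Also $\varepsilon\operatorname{tr}V\le\varepsilon\sqrt r\|V\|_F\le2\delta^2$ and $k\varepsilon^2\le\delta^2$. Adding the five terms proves the lemma. ∎

We next record what (C1) says about the masses. For $i\in I_s$,

$$g_{ai}=\langle\varphi_a,X_i\rangle-\sum_tH_{st}N_{ta}-\langle\varphi_a,E_i\rangle .$$

The first term lies between $P_{ai}|\varphi_a|^2$ and $m_a$. The last has absolute value at most $\nu_i\sqrt{m_a}$. By (2),

$$g_{ai}\ge P_{ai}|\varphi_a|^2+H_{ss}(m_a-2N_{sa})-\nu_i\sqrt{m_a}, \tag{4}$$

$$g_{ai}\le m_a+\kappa c\,(m_a-N_{sa})-H_{ss}N_{sa}+\nu_i\sqrt{m_a}. \tag{5}$$

If $P_{ai}>0$, applying (C1) with a label of mass $L$ gives

$$P_{ai}|\varphi_a|^2+H_{ss}(m_a-2N_{sa})\le(\kappa c+1)L+\nu_i\big(\sqrt{m_a}+\sqrt L\big)+\eta. \tag{6}$$

The right side is at most $m_a/2+(\kappa c+3/2)L+2\nu_i^2$. Dividing by $H_{ss}\ge c\ge400$ and rearranging,

$$m_a\le3N_{sa}+2\kappa L+\nu_i^2\qquad\text{whenever }i\in I_s\text{ and }P_{ai}>0. \tag{7}$$

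The following lemma is the only use of (C2).

**Lemma 2.** *There is $C_0=C_0(c,\kappa)$ such that every cluster with $n_s\ge L/2$ is of one of two kinds:*

- *dispersed, meaning that $|N_s|\le C_0\delta_s$; or*
- *concentrated at some label $a$, meaning that $n_s-N_{sa}\le C_0\delta_s$.*

*Proof.* If $n_s\le2\delta_s$, the cluster is dispersed. So assume $n_s>2\delta_s$, which gives $\varepsilon\le n_s/2$ and $\|E_{ss}\|\le n_s$. Write $\bar p=\bar p_s$, and let $i,j$ range over $I_s$. By (7),

$$m_a\le7\kappa n_s+\nu_i^2\qquad\text{whenever }P_{ai}>0. \tag{8}$$

For a label $a$, let $U^a$ have columns $u_i^a=P_{ai}(e_a-p_i)$ on $I_s$ and zero columns elsewhere. Both $P\pm U^a$ are feasible, so (C2) gives

$$c\,\Big|\sum_iu_i^a\Big|^2\le2\sum_i|P^Tu_i^a|^2+\sum_{i,j}(X_{ij}-E_{ij})\langle u_i^a,u_j^a\rangle+\eta. \tag{9}$$

Coordinate $a$ of $\sum_iu_i^a$ equals

$$N_{sa}(1-\bar p_a)-(V_s)_{aa}. \tag{10}$$

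*Case 1: $\bar p_a\le2/3$ for all $a$.* We sum (9) over $a$. By (10), the square root of the resulting left side is at least $\sqrt c\,(|N_s|/3-\delta_s)$.

Let $W=\sum_i|X_i|^2$. We have $P^Tu_i^a=P_{ai}(\varphi_a-X_i)$ and $X_i=\sum_aP_{ai}\varphi_a$. Since the $\varphi_a$ are nonnegative,

$$\sum_a|P^Tu_i^a|^2\le\sum_aP_{ai}^2\big(|\varphi_a|^2+|X_i|^2\big)\le2|X_i|^2 .$$

Next consider the Gram matrix $\Gamma_{ij}=\sum_a\langle u_i^a,u_j^a\rangle$. Its entries are inner products of the positive semidefinite matrices $\operatorname{diag}(p_i)-p_ip_i^T$, so they are nonnegative. Jensen's inequality gives $X_{ij}^2\le\sum_aP_{ai}P_{aj}^2$, and hence

$$\Gamma_{ij}=X_{ij}-\sum_aP_{ai}P_{aj}(P_{ai}+P_{aj})+X_{ij}^2\le X_{ij}.$$

It follows that $\langle X_{ss},\Gamma\rangle\le W$, and that

$$|\langle E'_{ss},\Gamma\rangle|\le\delta_s\sqrt W\le W/20+5\delta_s^2,$$

$$|\langle E''_{ss},\Gamma\rangle|\le\varepsilon\operatorname{tr}\Gamma\le\varepsilon\big(|N_s|^2/n_s+\operatorname{tr}V_s\big)\le|N_s|^2/2+\delta_s^2 .$$

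By Lemma 1 and (8),

$$W=n_s\bar p^TS\bar p+\langle S,V_s\rangle\le\sum_{a,i}\bar p_aP_{ai}m_a+2\delta_s^2\le7\kappa|N_s|^2+3\delta_s^2 .$$

The summed right side of (9) is thus at most $5.05\,W+|N_s|^2/2+C\delta_s^2\le36\kappa|N_s|^2+C\delta_s^2$. Taking square roots,

$$\sqrt c\,(|N_s|/3-\delta_s)\le6\sqrt\kappa\,|N_s|+C\delta_s .$$

Since $\sqrt c\ge20\sqrt\kappa$, the cluster is dispersed.

*Case 2: $\bar p_a>2/3$ for some $a$.* Put $q_i=1-P_{ai}$, $\bar q=1-\bar p_a$ and $T=n_s\bar q(1-\bar q)$. Then $|u_i^a|^2\le\min\{1,2q_i^2\}$. The vector $u_i^a$ is supported on the support of $p_i$. So (8) and $S\preceq\operatorname{diag}(m)$ give

$$|P^Tu_i^a|^2\le(7\kappa n_s+\nu_i^2)\,|u_i^a|^2 .$$

As $\|X_{ss}-E_{ss}\|\le2n_s$, the right side of (9) is at most $32\kappa n_s\sum_iq_i^2+C\delta_s^2$.

We have $\langle p_i,\bar p\rangle\le(1-q_i)(1-\bar q)+q_i\bar q$ and $|\bar p|^2\ge(1-\bar q)^2$. Subtracting, and using $1-2\bar q\ge1/3$,

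$$q_i\le3\bar q(1-\bar q)+3\,|\langle p_i-\bar p,\bar p\rangle| .$$

Because $S\succeq n_s\bar p\bar p^T$, Lemma 1 gives $n_s\sum_i\langle p_i-\bar p,\bar p\rangle^2\le2\delta_s^2$. Hence $(n_s\sum_iq_i^2)^{1/2}\le3T+C\delta_s$. Now (9) and (10) yield

$$\sqrt c\,(T-\delta_s)\le\sqrt{288\kappa}\;T+C\delta_s .$$

So $T\le C\delta_s$. Since $n_s-N_{sa}\le3T/2$, the cluster is concentrated at $a$. ∎

Let $\omega=1/(10\kappa)$. Call cluster $s$ *settled at $a$* if

$$N_{sa}\ge(1-\omega)\max\{n_s,m_a\},$$

and *unsettled* if there is no such label. Settled clusters have distinct labels. Let $u$ be the number of unsettled clusters, and let $\Lambda$ be the set of labels at which no cluster is settled. Then $|\Lambda|=r-k+u\ge u$.

**Lemma 3.** *If $s$ is settled at $a$, $i\in I_s$ and $p_i\ne e_a$, then $\nu_i^2\ge n_s$.*

*Proof.* Let $M=\max\{n_s,m_a\}$, and choose $b\ne a$ with $P_{bi}>0$. Both $m_a-N_{sa}$ and $N_{sb}$ are at most $\omega M$. Using $\nu_i\sqrt m\le(m+\nu_i^2)/2$ in (5) and (4),

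$$g_{ai}\le1.5M-0.8H_{ss}M+\nu_i^2/2,\qquad g_{bi}\ge-0.2H_{ss}M-\nu_i^2/2 .$$

By (C1), $(0.6H_{ss}-1.5)M\le\nu_i^2+\eta\le2\nu_i^2$. ∎

The next lemma is the counting step. It shows that a single unsettled cluster forces some label to be nearly empty.

**Lemma 4.** *There is $C_1=C_1(c,\kappa)$ such that $u\ge1$ implies $L\le C_1\delta$.*

*Proof.* Suppose that $u\ge1$ and $L>C_1\delta$, with $C_1$ large. Define the share of cluster $s$ by

$$\ell_s=\sum_{a\in\Lambda}N_{sa}/m_a,\qquad\text{so that}\qquad\sum_s\ell_s=|\Lambda| .$$

A settled cluster has $n_s\ge0.9L$. By Lemma 3, at most $2\delta^2/L$ samples from settled clusters put mass on $\Lambda$. The settled clusters therefore have total share at most $2/C_1^2$.

For an unsettled cluster $s$, Lemma 2 leaves three possibilities.

- If $n_s<L/2$, then $\ell_s\le1/2$.
- If $s$ is dispersed, then $\ell_s\le\sqrt{|\Lambda|}\,C_0\delta_s/L$ by Cauchy–Schwarz.
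- If $n_s\ge L/2$ and $s$ is concentrated at $a$, then $N_{sa}\ge n_s-3C_0\delta\ge(1-\omega)n_s$. As $s$ is unsettled, $N_{sa}<(1-\omega)m_a$. Thus $\ell_s\le1-\omega+C_0\delta_s/L$.

The sum of $\delta_s$ over unsettled clusters is at most $3\sqrt u\,\delta$. Since $1\le u\le|\Lambda|$,

$$|\Lambda|\le(1-\omega)u+\frac{3C_0}{C_1}\sqrt{u|\Lambda|}+\frac2{C_1^2}\le\Big(1-\omega+\frac{3C_0}{C_1}+\frac2{C_1^2}\Big)|\Lambda| .$$

This is false for large $C_1$. ∎

Call a sample *quiet* if $\nu_i^2\le\delta$. At most $\delta$ samples are not quiet. If $u\ge1$, and $i\in I_s$ is quiet with $P_{ai}>0$, then Lemma 4, (7) and (6) give

$$m_a\le3N_{sa}+C\delta, \tag{11}$$

$$P_{ai}|\varphi_a|^2+H_{ss}(m_a-2N_{sa})\le m_a/100+C\delta. \tag{12}$$

**Lemma 5.** *There is $C_2=C_2(c,\kappa)$ such that every unsettled cluster with $n_s\ge C_2\delta$ is dispersed.*

*Proof.* Take $C_2$ large, so that $n_s\ge L/2$ by Lemma 4. Suppose that $s$ is concentrated at $a$. Then $N_{sa}\ge(1-\omega)n_s$, so $m_a\ge C_2\delta/2$. Since $s$ is unsettled, $m_a-N_{sa}>\omega m_a>\delta$.

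Some quiet sample of another cluster $t$ therefore puts mass on $a$. By (11), $N_{ta}\ge m_a/4\ge C_2\delta/8$. So Lemma 2 applies to $t$, and $t$ is neither dispersed nor concentrated at a different label. Hence $t$ is also concentrated at $a$.

One of the two clusters, call it $s'$, has $N_{s'a}\le m_a/2$. It has at least $C_2\delta/8$ samples, of which at most $6C_0\delta$ have $P_{ai}<1/2$. So it contains a quiet sample with $P_{ai}\ge1/2$, and (11) gives $N_{s'a}\ge m_a/4$. Consequently

$$|\varphi_a|^2\ge N_{s'a}^2/n_{s'}\ge N_{s'a}/2\ge m_a/8 .$$

For this sample, (12) gives $m_a/16\le m_a/100+C\delta$. This contradicts $m_a\ge C_2\delta/2$. ∎

### B. Proof of Theorem 1

By Lemma 5, an unsettled cluster has either $n_s<C_2\delta$ or $n_s\le\sqrt r\,|N_s|\le C_0\sqrt r\,\delta_s$. In both cases $n_s\le C\sqrt r\,\delta$, so part (b) follows from Lemma 3. Lemma 1 also gives

$$\sum_{s\text{ unsettled}}n_s^2\le Cr\delta^2. \tag{13}$$

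Call a sample *exact* if its cluster is settled at some label $a$ and $p_i=e_a$. If $i$ and $j$ are both exact, then $X_{ij}=Y_{ij}$. By symmetry, it suffices to bound the rows of $X-Y$ indexed by inexact samples. For $i\in I_s$, (7) gives

$$\sum_j|X_{ij}-Y_{ij}|\le\sum_aP_{ai}m_a+n_s\le4n_s+2\kappa L+\nu_i^2 .$$

If $s$ is settled and $i$ is inexact, then $L\le2n_s\le2\nu_i^2$. These rows contribute at most $C\delta^2$ in total.

If $s$ is unsettled, then $L\le C_1\delta$, and its rows contribute at most $C(n_s^2+\delta^2)$. Summing with (13) proves the second inequality in (a). The first holds because $|X_{ij}-Y_{ij}|\le1$. ∎

### C. Proof of Theorem 2

Take $\gamma$ small. Note that $\|E\|\le\gamma n_{\min}$ and $\eta\le\gamma^2n_{\min}$.

*Every cluster is settled.* Suppose that $u\ge1$. By Lemma 5, every unsettled cluster $s$ is dispersed. By (11), its quiet samples use only labels of mass at most $C\delta<0.9\,n_{\min}$, and all such labels lie in $\Lambda$. Since $r=k$, we have $|\Lambda|=u$, so

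$$n_{\min}/2\le n_s-\delta\le\sum_{a\in\Lambda}N_{sa}\le C_0\sqrt u\,\delta_s .$$

Squaring and summing over unsettled clusters gives $un_{\min}^2/4\le9C_0^2u\delta^2$, a contradiction.

Permute the rows so that cluster $s$ is settled at label $s$. Let $\Delta=P-Z$, and let $\Omega$ index its nonzero columns. By Lemma 3,

$$|\Omega|\le\delta^2/n_{\min}\le\gamma^2n_{\min}.$$

*Part (b).* Let $i\in I_s\cap(\Omega\setminus\mathcal D)$, and choose $t\ne s$ with $P_{ti}>0$. We have

$$g_i=Sp_i-ZK_i-\Delta K_i^*-\Delta E_i,$$

with $(Sp_i)_t\ge0$ and $(Sp_i)_s\le m_s\le n_s+|\Omega|$. Since $i$ is not doubtful,

$$\eta\ge g_{ti}-g_{si}\ge n_s-(1+2\kappa c)|\Omega|-\sqrt2\,|\Delta E_i| .$$

So $|\Delta E_i|^2\ge n_{\min}^2/8$. On the other hand, $\sum_i|\Delta E_i|^2\le2|\Omega|\,\|E\|^2$. Therefore $|\Omega\setminus\mathcal D|\le16\gamma^2|\Omega|\le|\Omega|/2$, which gives $|\Omega|\le2|\mathcal D|$.

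*Part (a).* Let $P^*$ be a global minimizer. It is critical, so the preceding argument applies to it, and we align its rows with $Z$. Then $P$ and $P^*$ both agree with $Z$ outside a set of $h\le2\gamma^2n_{\min}$ columns, and $U=P-P^*$ is supported on that set.

Let $\tilde P$ lie on the segment between them, and put $M=U\tilde P^T$. The Hessian form at $\tilde P$ is

$$Q(U)=\|\tilde P^TU\|_F^2+\operatorname{tr}(M^2)+\|M\|_F^2-\langle K,U^TU\rangle. \tag{14}$$

Here $\operatorname{tr}(M^2)+\|M\|_F^2\ge0$ and $\tilde P\tilde P^T\succeq(n_{\min}-h)I$. Hence

$$Q(U)\ge\big(n_{\min}-h-\kappa ch-\|E\|\big)\|U\|_F^2\ge\tfrac12n_{\min}\|U\|_F^2 .$$

Integrating along the segment and using (C1) at both ends,

$$\tfrac12n_{\min}\|U\|_F^2\le\langle\nabla F(P)-\nabla F(P^*),U\rangle\le n\eta .$$

For a critical point we may take $\eta=0$, which gives $P=P^*$. ∎

### D. Proofs of Theorem 3 and Proposition 1

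Call $U$ *tangent* if its columns sum to zero and it is supported on the support of $P$. We use the second-order sufficient condition (Nocedal & Wright, 2006, Theorem 12.6) in the following form. Suppose that each $g_i$ is constant on the support of $p_i$ and strictly larger off it, and that $Q(U)>0$ for all nonzero tangent $U$. Then $P$ is a strict local minimizer.

**Proof of Theorem 3.** Let $D=\lfloor\sqrt{k/(8(c+1))}\rfloor\ge5$, and let $w$ be a multiple of $\binom kD$. In every cluster, let the columns of $P$ run equally often through the uniform distributions on the $D$-element sets of labels.

Then $N_{sa}=w/k$ and $S_{aa}=w/D$. By symmetry, $S$ acts on $1_k^\perp$ as multiplication by

$$\rho=\frac{w(k-D)}{D(k-1)}\in\Big[\frac w{2D},\frac wD\Big].$$

Set $E=2(X-J/k)$. Its nonzero eigenvalues all equal $2\rho$, and there are $k-1$ of them. Thus $\|E\|\le2w/D\le16\sqrt c\,w/\sqrt k$.

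The gradient satisfies $g_{ai}=-\rho P_{ai}+\lambda_i$ for some numbers $\lambda_i$, so the first-order requirement holds. For tangent $U$ and $M=UP^T$, substitute $K$ into (14) and drop the nonnegative terms coming from $J$:

$$Q(U)\ge\rho\|U\|_F^2+\operatorname{tr}(M^2)-\|M\|_F^2-2c\sum_{a,s}\Big(\sum_{i\in I_s}U_{ai}\Big)^2 .$$

Each inner sum has at most $wD/k$ nonzero terms. Also $\operatorname{tr}(M^2)-\|M\|_F^2\ge-2\sum_{a\ne b}M_{ab}^2$.

For fixed $a$, consider the submatrix of $P$ with rows $b\ne a$ and with the columns where $P_{ai}>0$. Its column sums are at most $1$, and its row sums are $w(D-1)/(k-1)\le wD/k$. Its squared spectral norm is therefore at most $wD/k$, and so $\sum_{a\ne b}M_{ab}^2\le(wD/k)\|U\|_F^2$. Altogether,

$$Q(U)\ge\big(\rho-2(1+c)wD/k\big)\|U\|_F^2\ge\frac w{4D}\|U\|_F^2,$$

so $P$ is a strict local minimizer.

Since $\langle X,Y\rangle=w^2\le\|X\|_F^2$, we have $\|X-Y\|_F^2\ge(k-1)w^2$. Finally,

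$$4\big(F(P)-F(Z)\big)=\|X-Y\|_F^2+2\langle Y-K^*,X-Y\rangle-2\langle E,X-Y\rangle .$$

The middle term is nonnegative entry by entry, and $2\|E\|_F\le4w\sqrt{k-1}/D<\|X-Y\|_F$. Hence $F(P)>F(Z)$. ∎

**Proof of Proposition 1.** Let $D=5R$ and $x=1/D$. Take clusters $1,\dots,D$ of size $w$, arranged in $R$ groups of five, and a cluster $0$ of size $\tau w$. Use one label $a_j$ for each $j\ge1$ and one further label for each group. Write $b(j)$ for the label of the group containing $j$.

With $h=1-q$, give cluster $j$ the column $he_{a_j}+qe_{b(j)}$, and give cluster $0$ the column $x\sum_je_{a_j}$. Define $\tau$ and $\beta$ by

$$\tau x^2=2q(h-q)+4q^3/h,\qquad\beta=h^2-\tau(1-x).$$

As $q\downarrow0$, $\beta/(hq)\to\infty$. At $q=1/30$ we have $\tau(1-x)=D(D-1)\tau x^2>1$, so $\beta<0$. By continuity there is a rational $q\in(0,1/30)$ with

$$\tfrac{29}6\,hq<\beta<5hq. \tag{15}$$

Choose $w$ so that $\tau w$ is an integer.

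For cluster $j\ge1$, the entries of $g/w$ at $a_j$ and $b(j)$ are $\tau hx^2-2h^2q$ and $4q^3-2hq^2$. These are equal and negative, and all other entries are nonnegative. For cluster $0$, the entries are $\beta x$ on its support and $5hqx$ off it. By (15), the first-order requirement holds.

For columns that are constant on clusters and have these supports, with parameters $q_j=1-h_j$ and $x_j$,

$$\frac{4F}{w^2}=4\sum_jh_j^2q_j^2+\sum_{j\ne l,\ b(j)=b(l)}q_j^2q_l^2+2\tau\sum_jh_j^2x_j^2+\tau^2\Big(1-\sum_jx_j^2\Big)^2 .$$

At our point, the second sum has Hessian $8q^2(I+J)\succeq0$ on each group. Change $h_j$ at rate $y_j$ and $x_j$ at rate $v_j$, with $\sum_jv_j=0$. The second derivative is then at least

$$\sum_j\big[\,8(1-6hq)y_j^2+16\tau hx\,y_jv_j+4\tau\beta v_j^2\,\big].$$

This form is positive definite if $\beta>2\tau x^2h^2/(1-6hq)$. Since $\tau x^2\le2q$ and $q<1/30$, that bound is at most $hq\cdot4(1-q)/(1-6q)\le\frac{29}6hq$. So (15) gives positive definiteness.

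A general tangent direction is $\bar U+\tilde U$, where $\bar U$ is constant on clusters and the columns of $\tilde U$ sum to zero within each cluster. Since $P$ and $K$ are constant on clusters,

$$Q(\bar U+\tilde U)=Q(\bar U)+\|P^T\tilde U\|_F^2 .$$

Every nonzero tangent column has a nonzero inner product with some $he_{a_j}+qe_{b(j)}$. So the last term is positive unless $\tilde U=0$, and $P$ is a strict local minimizer. It is not global, because $F(P)>0$ and the minimum is zero when $r\ge k$. ∎

### E. Proof of Proposition 2

In this proof, $O(\cdot)$ hides factors polynomial in $n$, $r$ and $\|K\|$. Let $P=V\circ V$ and $\xi_{ai}=g_{ai}-\langle p_i,g_i\rangle$. The Riemannian gradient is $2V\circ\xi$. If each column of $W$ is orthogonal to the corresponding column $v_i$ of $V$, then

$$\operatorname{Hess}\Phi[W,W]=Q(2V\circ W)+2\sum_{a,i}\xi_{ai}W_{ai}^2 .$$

If $P_{ai}\ge\zeta$, the gradient bound gives $|\xi_{ai}|\le\sqrt\zeta$. If $P_{ai}<\zeta$, let the only nonzero column of $W$ be $W_i=e_a-V_{ai}v_i$. The Hessian form then equals $O(\zeta)+2(1-2P_{ai})\xi_{ai}$, so $\xi_{ai}\ge-O(\zeta)$.

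The output $P'$ satisfies $P'\le2P$ and $\|P'-P\|_F=O(\zeta)$. It therefore satisfies (C1) with $\eta=O(\sqrt\zeta)$.

Suppose that $P'\pm U$ are feasible, so that $|U_{ai}|\le2P_{ai}$. Set $W_{ai}=U_{ai}/(2V_{ai})$, with $W_{ai}=0$ where $V_{ai}=0$. This $W$ is an allowed direction, and $|W_{ai}|\le|V_{ai}|$. Hence

$$Q(U)\ge-n\zeta-2\sum_{a,i}|\xi_{ai}|V_{ai}^2\ge-O(\zeta).$$

Replacing $P$ by $P'$ changes $Q(U)$ by $O(\zeta)$, which proves (C2). ∎

### F. Proofs of the Corollaries

**Corollary 1.** Let $Y$ be the kernel of an optimal clustering, and let $K^*=400(2Y-J)$. Then $\|K-K^*\|_F^2=2\cdot800^2\,\mathrm{OPT}_r$. The expected number of disagreements is

$$\sum_{i<j}|A_{ij}-X_{ij}|\le\mathrm{OPT}_r+\sum_{i<j}|X_{ij}-Y_{ij}|,$$

and Theorem 1(a) bounds the last sum. ∎

**Corollary 2.** Let $w=n/k$ and $K^*=c(2Y-J)$. For independent edges of probability at most $p$, with $np\ge\log n$, we have $\|A-\mathbb EA\|=O(\sqrt{np})$ with probability at least $1-1/n$ (Lei & Rinaldo, 2015, Theorem 5.2). On this event,

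$$\|K-K^*\|_{(k)}=O\big(\sqrt{knp}/(p-q)\big)=o(w),$$

so Theorem 2 applies. It remains to bound $|\mathcal D|$.

A vertex is doubtful only if its number of neighbors in its own community, minus its number in some other community, is below $(p-q)w/c$. Let $\xi$ and $\xi'$ be independent Bernoulli variables with means $p$ and $q$, and set

$$t=\tfrac12\log\frac{p(1-q)}{q(1-p)},\qquad\text{so that}\qquad\mathbb E\,e^{-t(\xi-\xi')}=e^{-\mathcal I}.$$

We have $t\le(p-q)/q\le B$. Since $\mathcal I\ge(p-q)^2/(4p)$, we also have $t(p-q)\le4B\mathcal I$.

Add one Bernoulli variable for the missing diagonal entry, which changes the difference by at most one. Chernoff's bound and a union bound give

$$\mathbb E|\mathcal D|\le nk\exp\big(t+t(p-q)w/c-w\mathcal I\big)\le nk\,e^{B}e^{-(1-\theta/2)w\mathcal I}.$$

The hypotheses imply $w\mathcal I/k^2\to\infty$. By Markov's inequality, $2|\mathcal D|\le ne^{-(1-\theta)w\mathcal I}$ with probability tending to one, and Theorem 2(b) completes the proof. ∎
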